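# Cycling and Slow Convergence of Proximal BFGS Methods with Line Search on the Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal quasi-Newton method of Chen and Fukushima builds its matrices from the Moreau-Yosida regularization $F$ of a convex function $f$, but backtracks on $f$. Its theory has two safeguards: the inverse matrices are assumed bounded, and a residual test admits unit steps without a line search. We show that neither can be dropped when the BFGS formula is used.

First, for every choice of the parameters we construct a $C^\infty$ strongly convex function of two variables on which the method approaches a cycle of eight nonoptimal points. This happens from an open set of starting points, with the identity as initial matrix, and with exact or sufficiently accurate proximal points.

Second, we omit the residual test, use exact proximal points and begin with a proximal step. For a quadratic plus one absolute value in three variables, convergence is then only linear when the method is started near the solution in almost any direction. Yet $\nabla F$ is linear there and the Dennis-Moré condition holds.

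**Key words.** convex optimization, proximal point, BFGS method, line search, nonconvergence, Maratos effect.

**AMS subject classifications.** 65K05, 90C25, 90C53

**Abbreviated title.** Cycling of proximal BFGS methods

## 1 Introduction

Let $f:\Re^n\to\Re$ be convex and let $\mu>0$. The minimizers of $f$ are those of the differentiable function

$$F(x):=\min_y\{f(y)+\tfrac12\mu\|y-x\|^2\}. \tag{1.1}$$

If $p(x)$ attains the minimum in (1.1), then $G(x):=\nabla F(x)=\mu(x-p(x))$. Given approximations $v_k$ of $G(x_k)$, the BFGS formula updates $H_k=B_k^{-1}$ by

$$H_{k+1}=\Big(I-\frac{s_kt_k^T}{t_k^Ts_k}\Big)H_k\Big(I-\frac{t_ks_k^T}{t_k^Ts_k}\Big)+\frac{s_ks_k^T}{t_k^Ts_k}, \tag{1.2}$$

where $s_k=x_{k+1}-x_k$ and $t_k=v_{k+1}-v_k$.

The classical theory of (1.2) assumes no bound on the matrices. Powell [14] proved global convergence for smooth convex functions under Wolfe line searches. Byrd and Nocedal [2] obtained global and superlinear convergence under backtracking for smooth strongly convex functions. Newton-type methods for $F$ were developed in [1, 7, 12]. In particular, Mifflin, Sun and Qi [12] proved global and superlinear convergence of a BFGS method that searches on approximations of $F$.

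Every trial point of such a search requires an approximate solution of (1.1). Chen and Fukushima [3] avoid this cost by searching on $f$, along a segment that starts at the proximal point. They recommend the BFGS formula, but their global convergence theorem assumes that $\{B_k^{-1}\}$ is bounded. Their local results use a residual test that bypasses the line search. This leaves two questions. Is the boundedness assumption superfluous for BFGS, as it is in Powell's theorem? Would the line search eventually accept unit steps without the residual test?

We answer both questions in the negative. Theorem 2.1 gives a $C^\infty$ strongly convex function on $\Re^2$ for which the method is attracted to a nonoptimal cycle from an open set of starting points. The function depends on the parameters of the method, and the proximal points must be sufficiently accurate. The cutting-plane implementation of [3] is covered. By [2], the ordinary BFGS method converges superlinearly both on this $f$ and on its regularization $F$. The failure comes from the way the two are combined.

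Theorem 3.1 concerns exact proximal points and $B_0=\mu I$. It gives piecewise quadratic functions on $\Re^3$ for which, without the residual test, all stepsizes after the first are $O(\|x_0-x^*\|)$. This holds near the solution $x^*$ in almost every direction, and the method then converges essentially at the rate of the proximal point method. Such functions also exist for a nonmonotone line search of any fixed memory that is started after the first step.

The closest earlier examples are those of Dai [4] and Mascarenhas [11], where BFGS cycles on nonconvex functions. We borrow from them the plan of prescribing a symmetric orbit and fitting a function to it. Xie [17] gives failures of BFGS on nonsmooth convex functions, where jumps of the gradient enter the update. Liu, Wang, Wen, Zhang and Yuan [9] treat nonconvergence of the DFP formula. In our first example the formula is BFGS and the secant pairs come from a smooth strongly convex function. Our second example is related to the Maratos effect [10], which in sequential quadratic programming is caused by curved constraints and can be overcome with the help of a nonmonotone search [8, 13]. Here the set of nondifferentiability is a plane.

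## 2 Algorithm and failure of global convergence

We first restate the method of [3] with the BFGS formula. References to [3] use the numbering of the 1995 report.

**Algorithm 2.1** *The data are $\mu>0$, $\gamma,\sigma,c\in(0,1)$, $x_0$, $M\ge f(x_0)$ and $B_0=I$. For $k=0,1,\dots$:*

1. Compute an approximation $p_k$ of $p(x_k)$ and put $v_k:=\mu(x_k-p_k)$.

2. If $k\ge1$, form $B_k$ by (1.2), keeping $B_{k-1}$ when $t_{k-1}^Ts_{k-1}\le0$. Put $d_k:=-(B_k^{-1}-\mu^{-1}I)v_k$.

3. (Residual test) If $k\ge1$, $\|v_k\|\le c\eta_k$ and $f(p_k+d_k)\le M$, put $\tau_k:=1$, $\eta_{k+1}:=\|v_k\|$ and skip step 4. Otherwise put $\eta_{k+1}:=\eta_k$, where $\eta_0:=\|v_0\|$.

4. (Line search) Take for $\tau_k$ the largest $\tau\in\{1,\gamma,\gamma^2,\dots\}$ with
$$f(p_k+\tau d_k)\le f(x_k)-\tau\sigma\|v_k\|^2/\mu. \tag{2.1}$$

5. Put $x_{k+1}:=p_k+\tau_kd_k$.

In the *cutting-plane implementation* of [3], $p_k$ is the proximal point of $x_k$ for a polyhedral minorant $f_k$ of $f$. Parameters $\rho>0$ and $\sigma_k\in(\sigma,1)$ are given. The minorant is refined until either $f(x_k)-f_k(p_k)<\rho$, which stops the algorithm, or

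$$f(x_k)-f(p_k)\ge\sigma_k\big(f(x_k)-f_k(p_k)\big). \tag{2.2}$$

This takes finitely many refinements, and (2.2) implies

$$\|p_k-p(x_k)\|^2\le\frac{2(1-\sigma_k)}{\mu}\big(f(x_k)-f_k(p_k)\big), \tag{2.3}$$

$$f(p_k)\le f(x_k)-\sigma_k\|v_k\|^2/\mu; \tag{2.4}$$

see [3, Propositions 2.1, 2.2 and (2.20)]. Exact proximal points satisfy (2.4) with $\sigma_k=1$.

Dividing $f$, $M$, $v_k$ and $B_k$ by $\mu$ leaves the iterates unchanged. During the construction we therefore take $\mu=1$ and allow $H_0=hI$ with arbitrary $h>0$.

Let $n=2$ and let $J$ be the counterclockwise rotation by $\pi/2$. Then $I-st^T/t^Ts=(Jt)(Js)^T/t^Ts$. We call $X=(x,Z,\tau)$, with $Z=\tau H$, the *state* of an iteration. If the next stepsize is $\tau_+=\omega\tau$, the next state is given by

$$
\begin{gathered}
s=-(1-\tau)v-Zv,\qquad x_+=x+s,\qquad t=v_+-v,\\
Z_+=\omega\Big[\frac{(Js)^TZ(Js)}{(t^Ts)^2}\,(Jt)(Jt)^T+\tau\frac{ss^T}{t^Ts}\Big].
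\end{gathered}\tag{2.5}
$$

These formulas make sense for any symmetric $Z$ and real $\tau$, including $\tau=0$, as long as $t^Ts\neq0$. Suppose that $f$ is invariant under $J$ and that $\omega_0,\omega_1$ are given. The *return map* $\Psi$ applies (2.5) twice, with exact values of $G$ and with $\omega=\omega_0,\omega_1$ in turn, and then replaces $(x,Z)$ by $(J^Tx,J^TZJ)$.

A *piece* is a globally Lipschitz $C^\infty$ function on $\Re^2$ whose Hessian is everywhere positive definite. We build a maximum of pieces in three stages and smooth it at the end. The first stage gives $\Psi$ an attracting fixed point. The second makes the line search choose the ratios $\omega_0,\omega_1$. The third leads the algorithm from $H_0=hI$ to the cycle.

**Proposition 2.1** *There are integer powers $\omega_0,\omega_1$ of $\gamma$, with $\omega_0<1$ and $\omega_0\omega_1<1/2$, and a $J$-invariant maximum $f^{\rm I}$ of eight pieces, for which $\Psi$ is smooth near a fixed point $\bar X=(a,\bar Z,0)$. Let $b$ be the point reached from $\bar X$ by one step. Then the following hold.*

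*(i) $\bar Z$ is positive semidefinite of rank one, $t^Ts>0$ in both steps, and $\|G(a)\|,\|G(b)\|>1/2$. Only one piece is active at each of $p(a)$ and $p(b)$.*

*(ii) $\Psi'(\bar X)$ has a simple eigenvalue $\vartheta\in(1/2,1)$, with an eigenvector $Y$ whose $\tau$-component is zero. All other eigenvalues have modulus less than $1/2$.*

*(iii) There is a vector $w$ with $w^Ta=w^Tb$ and $w^Ty<w^Ta$ for the other fourteen points $y$ among $J^ia,J^ib,J^ip(a),J^ip(b)$, $0\le i\le3$. Moreover,*

$$w^Ta'>w^Tb'>\vartheta\,w^Ta', \tag{2.6}$$

*where $a'$ and $b'$ are the derivatives along $Y$ of the initial and the intermediate point.*

Proof: *A reduced map.* We start with a limiting model in which $G$ takes the values $e_1,e_1,e_2$ at three successive points. When $\tau=0$, the update (2.5) depends on $t$ only through its direction. In the first step we assign to $t$ the direction $T=(\kappa,1)^T$, and we treat $\kappa$ as a control variable.

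Write $r_\kappa=(1,-\kappa)^T$ and start from $(x,\beta r_1r_1^T,0)$. The first step is $-e_1-\beta r_1$ and yields the matrix $\lambda r_\kappa r_\kappa^T$, where

$$\lambda=\omega_0\beta/D^2,\qquad D=\beta-\kappa(1+\beta).$$

The second step is $-e_1-\lambda r_\kappa$. After rotating back we have the state $(x_+,\beta_+r_1r_1^T,0)$, with

$$x_+=J^T(x-2e_1-\beta r_1-\lambda r_\kappa),\qquad \beta_+=\frac{\omega_1\lambda\kappa^2}{\Gamma^2},\qquad \Gamma=1+\lambda(1+\kappa). \tag{2.7}$$

Here $D$ and $\Gamma$ are the values of $T^Ts$ and $t^Ts$ in the two steps. Given $\lambda>0$ and $0<\kappa<1/2$, the pair $(x,\beta)=(a,1)$ is fixed if

$$\omega_0=\lambda(1-2\kappa)^2,\quad \omega_1=\frac{\Gamma^2}{\lambda\kappa^2},\quad a=\Big(2+\frac{\lambda(1+\kappa)}2,\ 1+\frac{\lambda(1-\kappa)}2\Big)^T. \tag{2.8}$$

Then $b=a+(-2,1)^T$, and the proximal points are $\bar p_0=a-e_1$ and $\bar p_1=b-e_1$.

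At $\kappa=1/2$ the expression for $\omega_1$ is $(2+3\lambda)^2/\lambda$. Fix $\lambda_*\ge40$ at which this is an integer power of $\gamma$, and let $\omega_1$ be that power. By the implicit function theorem, the second equation of (2.8) has a continuous solution $\lambda(\kappa)$ near $\kappa=1/2$ with $\lambda(1/2)=\lambda_*$. Along this solution $\omega_0\to0$ as $\kappa\uparrow1/2$. Thus $\omega_0$ is a power of $\gamma$ for values of $\kappa<1/2$ arbitrarily close to $1/2$.

Take $w=(1,2)^T$. At $\kappa=1/2$, the values of $w^Ty-5\lambda/4$ at $a,b,\bar p_0,\bar p_1$ are $4,4,3,3$. At the images of these points under $J$ they are $3,-2,1,-4$. At the remaining eight points $w^Ty<0$. Also, $\bar p_0$ and $\bar p_1$ lie in the open cone $\{y: e_1^Ty>|e_2^Ty|\}$. The strict inequalities persist for $\kappa$ near $1/2$.

*Stabilization.* We use pole assignment, a standard device of linear control [16], and carry it out explicitly. Denote first-order variations at the fixed point by dots and put $u=\dot\lambda/\lambda$. Differentiation gives

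$$
\begin{aligned}
\dot\kappa&=(\dot\beta+Du)/4,\\
\dot\beta_+&=\frac{2(1+\lambda)}{\kappa\Gamma}\dot\kappa+\frac{2-\Gamma}{\Gamma}u,\\
\dot x_+&=J^T(\dot x-\dot\beta r_1-\lambda ur_\kappa+\lambda\dot\kappa e_2).
\end{aligned}\tag{2.9}
$$

For $D>0$, prescribing $\dot\kappa$ is equivalent to prescribing $u$. The coefficients of (2.9) remain continuous at $\kappa=1/2$, where $D=0$. There, identifying $\Re^2$ with the complex plane, we have

$$\dot\beta_+=\alpha\dot\beta+\chi u,\qquad \dot x_+=-{\rm i}\big(\dot x+z_0\dot\beta-\lambda(1-{\rm i}/2)u\big),$$

where

$$\alpha=\frac{2+2\lambda}{2+3\lambda}\in(2/3,\,0.7),\qquad \chi=\frac{2-3\lambda}{2+3\lambda},\qquad z_0=-1+{\rm i}(1+\lambda/4).$$

Put $z_1={\rm i}z_0/(\alpha+{\rm i})$ and $z_2=\chi z_1+{\rm i}\lambda(1-{\rm i}/2)$. Since $|\chi z_1|\le2+\lambda/4<\lambda$, we have $z_2\ne0$. The variable $z=(\dot x+z_1\dot\beta)/z_2$ satisfies $z_+=-{\rm i}z+u$.

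Choose $u=-\operatorname{Im}z$. Then $z_+=-{\rm i}\operatorname{Re}z$, which is a nilpotent real-linear map. The resulting system in $(\dot x,\dot\beta)$ has eigenvalues $0,0,\alpha$, and $(z_1,-1)$ is an eigenvector for $\alpha$. For this eigenvector $a'=z_1$ and $b'=z_1+r_1$, so

$$w^Ta'=\frac{(2-\alpha)(1+\lambda/4)-1-2\alpha}{1+\alpha^2}>7,\qquad w^Tb'=w^Ta'-1.$$

As $1-\alpha>0.3$, (2.6) holds with $\vartheta=\alpha$.

Keep this linear function $u$ of $(\dot x,\dot\beta)$. Fix $\kappa<1/2$ for which $\omega_0$ is a power of $\gamma$. We take it so close to $1/2$ that $\omega_0\omega_1<1/4$, that (2.9) has the spectrum described in (ii), and that all the strict inequalities above still hold. The first line of (2.9) now prescribes a linear function

$$\dot\kappa=l^T\dot x+l'\dot\beta. \tag{2.10}$$

*Realization by a convex function.* Choose a vector $l_1$ with $-l_1^Tr_1=l'$, and put $l_0=l_1-l$. Adding a large multiple of $(1,1)^T$ to both preserves these relations and makes $l_j^Tr_\kappa>0$ for $j=0,1$. Hence there are symmetric positive definite matrices $A_j$ with $A_jr_\kappa=l_j$. Define

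$$Q_j(y)=\varsigma^2\Big(\sqrt{1+y^TA_jy/\varsigma^2}-1\Big),$$

$$\phi_0(y)=Q_0(y-\bar p_0),\qquad \phi_1(y)=T^T\Big(y-\frac{\bar p_0+\bar p_1}2\Big)+Q_1(y-\bar p_1).$$

We have $T^T(\bar p_1-\bar p_0)=D>0$. For small $\varsigma>0$ it follows that $\phi_0>\phi_1$ at $\bar p_0$ and $\phi_1>\phi_0$ at $\bar p_1$. Furthermore $\nabla\phi_1(\bar p_1)-\nabla\phi_0(\bar p_0)=T$ and $\nabla^2\phi_j(\bar p_j)=A_j$. Let

$$f^{\rm I}(y)=\max\{e_1^TJ^iy+\varepsilon\phi_j(J^iy)\ :\ 0\le i\le3,\ j=0,1\}.$$

For all small $\varepsilon>0$, only $e_1^Ty+\varepsilon\phi_j(y)$ is active in a fixed neighborhood of $\bar p_j$. For $x$ near $\bar p_j+e_1$, the proximal point therefore solves $p+e_1+\varepsilon\nabla\phi_j(p)=x$. This solution is smooth in $(x,\varepsilon)$, also at $\varepsilon=0$. In the first step,

$$t=\varepsilon\big[\nabla\phi_1(p(x+s))-\nabla\phi_0(p(x))\big]. \tag{2.11}$$

Use $\theta=\tau/\varepsilon$ as a coordinate in place of $\tau$. The factor $\varepsilon$ in (2.11) then cancels from (2.5), and $\Psi$ extends smoothly to $\varepsilon=0$.

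At $\varepsilon=0$, the restriction of $\Psi$ to $\{Z=\beta r_1r_1^T,\ \theta=0\}$ is (2.7), with $\kappa$ equal to the ratio of the two components of the bracket in (2.11). The variation of this ratio is

$$r_\kappa^T\big[A_1(\dot x-\dot\beta r_1)-A_0\dot x\big]=l^T\dot x+l'\dot\beta,$$

as (2.10) requires. Still at $\varepsilon=0$, the matrix component of $\Psi$ is a multiple of $r_1r_1^T$ at every state, and $\theta$ is multiplied by $\omega_0\omega_1$. So the full Jacobian is block triangular, and its three further eigenvalues are $0,0,\omega_0\omega_1$.

No eigenvalue equals one, so the fixed point persists for small $\varepsilon>0$. Since $\Psi$ multiplies $\tau$ by $\omega_0\omega_1<1/4$, both the fixed point and $Y$ have zero $\tau$-component. By (2.5), $\bar Z$ has rank at most one, and it is close to $r_1r_1^T$. Turn $w$ slightly so that it remains orthogonal to $b-a$. The other assertions follow by continuity. ∎

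We next raise the function at the iterates without changing it at their proximal points. This changes the line search but not the secant pairs. We shall use the convexity inequality

$$f(p+\tau'd)\ge f(p)+\frac{\tau'}{\tau}\big(f(p+\tau d)-f(p)\big),\qquad \tau'\ge\tau>0. \tag{2.12}$$

**Proposition 2.2** *There are a maximum $f^{\rm II}$ of twelve pieces, a compact neighborhood $\mathcal N$ of the sixteen points in Proposition 2.1(iii), and an open set $\mathcal C$ of states, with the following properties.*

*(i) Only one piece is active at each point of $\mathcal N$. The set $\mathcal C$ contains a state $(x^\sharp,Z^\sharp,0)$ with $Z^\sharp$ positive semidefinite of rank one.*

*(ii) For each $M$ there is $\bar\tau>0$, and for each compact $\mathcal K\subset\mathcal C$ there is $\delta>0$, such that the following holds. Let $f$ be convex and equal to $f^{\rm II}$ on $\mathcal N$. Suppose that a run of Algorithm 2.1 has $(x_k,\tau H_k,\tau)\in\mathcal K$ for some $k$ and some power $\tau<\bar\tau$ of $\gamma$, and that $\|p_{k+j}-p(x_{k+j})\|\le\delta2^{-j}$ for $j\ge0$. Then from iteration $k$ on, the stepsizes are $\tau,\omega_0\tau,\omega_0\omega_1\tau,\dots$, the values of $f$ decrease strictly, and $\|G\|>1/2$ at the iterates. The accumulation points are the eight points $J^ia,J^ib$.*

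Proof: Take $\bar f>\max\{f^{\rm I}(a),f^{\rm I}(b)\}$ and put

$$\psi(y)=\bar f+Kw^T(y-a)+\sqrt{1+\|y-(a+b)/2\|^2}.$$

Then $\psi(a)=\psi(b)=:f_\infty$. Let $f^{\rm II}$ be the maximum of $f^{\rm I}$ and the four functions $\psi(J^iy)$. For large $K$, Proposition 2.1(iii) gives $\psi<f^{\rm I}$ at the other fourteen points, and

$$\nabla\psi(a)^Ta'>\nabla\psi(b)^Tb'>\vartheta\,\nabla\psi(a)^Ta'. \tag{2.13}$$

Thus only $\psi$ is active at $a$ and $b$, while $f^{\rm II}=f^{\rm I}$ near $p(a)$ and $p(b)$. Let $\mathcal N$ consist of small closed discs around the sixteen points. Every convex $f$ that equals $f^{\rm II}$ on $\mathcal N$ has the same map $G$ as $f^{\rm I}$ near $J^ia$ and $J^ib$. Since $G$ is nonzero there, $f(p(a))$ and $f(p(b))$ are less than $f_\infty$.

Write a state as $\bar X+\xi Y+R$, with $R$ in the invariant complement of $Y$. Choose a norm on this complement in which $\Psi'(\bar X)$ has norm at most $1/2$. Let

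$$\mathcal C=\{\bar X+\xi Y+R\ :\ 0<\xi<\delta_0^2,\ \|R\|<\delta_0\xi\}.$$

From a state in $\mathcal C$, perform two steps with the ratios $\omega_0,\omega_1$ and rotate back. Allow errors of size at most $\delta_0^2\xi$ in the three proximal points involved. By smoothness,

$$\xi_+=\vartheta\xi+O(\delta_0^2\xi),\qquad \|R_+\|\le\tfrac12\delta_0\xi+O(\delta_0^2\xi),$$

with constants independent of $\delta_0$. For small $\delta_0$ the new state lies in $\mathcal C$, and

$$\xi/2\le\xi_+\le(1+\vartheta)\xi/2. \tag{2.14}$$

In particular, $\Psi(\bar X+\xi Y)$ with $0<\xi<\delta_0^2$ is a state as required in (i).

Up to errors $O(\delta_0\xi)$, the three successive values of $f-f_\infty$ are $\xi$ times the three numbers in (2.13). Also $\tau=O(\delta_0\xi)$, because $Y$ has zero $\tau$-component. For small $\delta_0$, both steps therefore decrease $f$ strictly and satisfy (2.1).

In either step, the values of $f$ at the old and the new iterate are close to $f_\infty$. The value at the approximate proximal point is below $f_\infty$ by a fixed amount. By (2.12), every stepsize at least $1/\gamma$ times the prescribed one violates (2.1). The same inequality shows that the value at the unit step exceeds $M$ once $\tau$ is below some $\bar\tau$. Hence the residual test fails and step 4 selects the prescribed stepsizes. These stay below $\bar\tau$, because $\omega_0<1$ and $\omega_0\omega_1<1$.

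Finally, take $\delta=\delta_0^2\min_{\mathcal K}\xi$. The error bound decreases by the factor $1/4$ in two iterations. So (2.14) allows us to repeat the argument indefinitely, and it gives $\xi\to0$. ∎

**Proposition 2.3** *Let $h>0$. For every sufficiently large $M$ and every $\bar\tau>0$, there are a point $x_0$ and a maximum $f^{\rm III}$ of $f^{\rm II}$ and four further pieces, all four inactive on $\mathcal N$, such that $f^{\rm III}(x_0)<M$ and the exact run from $x_0$ and $H_0=hI$ has the following properties.*

*(i) For $k=0,1,2$, only one piece is active at $p(x_k)$, $\|G(x_k)\|>1/2$, and $t_k^Ts_k>0$.*

*(ii) For $k=0,1$, the unit step satisfies (2.1) strictly. For $k=2$, the accepted stepsize satisfies (2.1) strictly, all larger powers of $\gamma$ violate it, and $f^{\rm III}(p_2+d_2)>M$.*

*(iii) $(x_3,\tau H_3,\tau)\in\mathcal C$ for some power $\tau<\bar\tau$ of $\gamma$.*

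Proof: We first describe a limiting run. Write $Z^\sharp=\beta^\sharp(Je)(Je)^T$ with $\|e\|=1$ and $\beta^\sharp>0$. With $G$ belonging to $f^{\rm II}$ and $K'>0$, put

$$g=G(x^\sharp)+K'e,\qquad t_0=-\tfrac h2(g+Jg),\qquad g_0=g-t_0,\qquad s_0=-hg_0.$$

Let $H_1$ be the update of $hI$ by $(s_0,t_0)$, and let $s_1=-H_1g$. Direct calculation gives

$$
\begin{gathered}
t_0^T(s_0-t_0)=\tfrac12h^3\|g\|^2>0,\qquad t_0^Ts_1=-s_0^Tg>-t_0^Tg>0,\\
-g^Ts_1\ge\frac{(s_0^Tg)^2}{t_0^Ts_0}\ge2\|g\|^2.
\end{gathered}\tag{2.15}
$$

Moreover $s_1$ is not parallel to $g$, because

$$(Jg)^TH_1g=h\,(Jt_0)^Tg\ \frac{\|s_0\|^2\|t_0\|^2-(t_0^Ts_0)^2}{(t_0^Ts_0)^2}\ne0.$$

The angles that $g_0$ and $-s_1$ make with $g$ are acute and independent of $K'$. Let $L$ be a global Lipschitz constant of $f^{\rm II}$. Fix $K'$ so large that $\|g\|,\|g_0\|>1$ and

$$e^Tg>0,\qquad e^Tg_0>0,\qquad e^Ts_1<0,\qquad -g^Ts_1>L\|s_1\|. \tag{2.16}$$

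For large $\Lambda$, define

$$y_2=x^\sharp+g-\Lambda s_1,\qquad y_1=y_2-s_1,\qquad y_0=y_1-s_0,$$

$$q_0=y_0-g_0,\qquad q_1=y_1-g,\qquad q_2=y_2-g,\qquad y^-=q_2+\gamma^{-1}\Lambda s_1.$$

The function

$$\beta(\Lambda)=\frac{\Lambda\,((Jg)^Ts_1)^2}{|g^Ts_1|\,(e^Tg-\Lambda e^Ts_1)^2}$$

is positive and continuous, and tends to zero as $\Lambda\to\infty$. We can therefore take $\Lambda$ arbitrarily large with $\beta(\Lambda)=\gamma^i\beta^\sharp$ for an integer $i$.

Fix, independently of $\Lambda$, an affine function $\ell_1$ with gradient $g$ that is less than $f^{\rm II}$ on $\mathcal N$. Put

$$\ell_0(y)=\ell_1(y)-t_0^T(y-q_0)+\tfrac12t_0^T(s_0-t_0).$$

Its gradient is $g_0$. By (2.15), $\ell_0>\ell_1$ at $q_0$ and $\ell_0<\ell_1$ at $q_1,q_2,y_2$. The points $y_j,q_j$ are all of the form $-\Lambda s_1+O(1)$. So for large $\Lambda$, (2.15) gives $\ell_0<\ell_1$ on $\mathcal N$, while (2.16) gives $\ell_1>f^{\rm II}$ at all $y_j,q_j$ and $\ell_1(y_2)>f^{\rm II}(x^\sharp)$.

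Also for large $\Lambda$, the function $e^Ty$ on the set $\mathcal N\cup\{y^-,y_0,y_1,y_2,q_0,q_1,q_2\}$ has its unique maximum at $y_0$ and its unique minimum at $y^-$. Fix such a $\Lambda$. Let $f$ be the maximum of $f^{\rm II},\ell_0,\ell_1$ and two pieces of the form $\pm K''e^Ty+\sqrt{1+\|y\|^2}+\text{const}$. We choose these two so that, on this set, they are active only at $y_0$ and $y^-$ respectively, and so that

$$f(y_0)>f(y_1)+\|g_0\|^2,\qquad f(y^-)>f(y_2). \tag{2.17}$$

By (2.15) we also have $f(y_1)\ge\ell_1(y_1)\ge f(y_2)+2\|g\|^2$. Let $x_0=y_0$ and $M>f(y_0)$.

Choose a radial piece $\varphi$ that equals $\|y\|^2/2$ on a disc containing all these points in its interior. Obtain $f^{\rm III}$ from $f$ by replacing $\ell_j$ with $\ell_j+\nu\varphi$, where

$$\frac{\nu}{1+\nu}=\gamma^m\frac{|g^Ts_1|}{\Lambda\|s_1\|^2}.$$

Let $m\to\infty$. The first two unit steps satisfy (2.1) strictly. The points $x_j$ and $p(x_j)$ tend to $y_j$ and $q_j$ for $j\le2$. In the second step the difference of the values of $G$ is exactly $\nu/(1+\nu)$ times the step. Hence

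$$\gamma^mH_2\to\Lambda s_1s_1^T/|g^Ts_1|,\qquad p_2+\gamma^md_2\to x^\sharp,\qquad p_2+\gamma^{m-1}d_2\to y^-.$$

Since $f(x^\sharp),f(q_2)<f(y_2)<f(y^-)$, inequality (2.12) yields (ii) with $\tau_2=\gamma^m$ for large $m$. Finally $s_2\to-g+\Lambda s_1$ and $t_2\to-K'e$. Thus $t_2^Ts_2>0$, and (2.5) gives

$$\gamma^mH_3\to\beta(\Lambda)(Je)(Je)^T=\gamma^iZ^\sharp.$$

As $\mathcal C$ is open, (iii) holds with $\tau=\gamma^{m-i}$ for large $m$. ∎

We now return to general $\mu$.

**Theorem 2.1** *Let $\mu>0$, $\gamma,\sigma,c\in(0,1)$ and $M\in\Re$ be given. There are a strongly convex $C^\infty$ function $f:\Re^2\to\Re$ with Lipschitz gradient, a nonempty open set $U\subset\{x:f(x)<M\}$, and $\delta>0$ with the following property. Suppose that Algorithm 2.1 is run from $x_0\in U$ and $B_0=I$ with*

$$\|p_k-p(x_k)\|\le\delta2^{-k},\qquad k\ge0. \tag{2.18}$$

*Then no update is skipped, $f(x_k)$ decreases strictly, and $\|G(x_k)\|>\mu/2$ for all $k$. The sequence $\{x_k\}$ has exactly eight accumulation points, and none of them minimizes $f$. The norms $\|B_k^{-1}\|$ grow geometrically.*

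Proof: Use the normalization above, with $h$ equal to the given $\mu$. Adding the same constant to $f$ and $M$ changes nothing, so we may assume that $M$ is large. Take $\bar\tau$ from Proposition 2.2 and $f^{\rm III}$ from Proposition 2.3.

To the pieces of $f^{\rm III}$ add the function $\|y\|^2-C$. Take $C$ so large that it is inactive on $\mathcal N$ and at the finitely many points used in the first three iterations. Call the resulting functions $\psi_j$. Their regularized maximum [5, Lemma I.5.18] is

$$f(y)=\int\max_j\{\psi_j(y)+z_j\}\prod_j\pi(z_j)\,dz,$$

where $\pi$ is a smooth even probability density supported in $[-\varsigma,\varsigma]$.

The function $f$ is $C^\infty$ and lies between $\max_j\psi_j$ and $\max_j\psi_j+\varsigma$. It equals $\psi_j$ wherever $\psi_j$ exceeds all the others by more than $2\varsigma$. By the chain rule its Hessian dominates a convex combination of the matrices $\nabla^2\psi_j$, and so is positive definite. Since pieces are Lipschitz, $f=\|y\|^2-C$ outside a compact set. Thus $f$ is strongly convex and has a Lipschitz gradient.

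For small $\varsigma$, $f$ equals $f^{\rm III}$ on $\mathcal N$ and near the first three proximal points, and the strict inequalities of Proposition 2.3 persist. They also persist under small changes of $x_0$ and small errors in $p_0,\dots,p_3$. Note that $\tau_1=1$ whatever the outcome of the residual test. For small $U$ and $\delta$, the state $(x_3,\tau H_3,\tau)$ therefore lies in a fixed compact subset of $\mathcal C$, and Proposition 2.2 applies.

For the last assertion, note that $\|\tau_kH_k\|$ is bounded and bounded away from zero, while $\tau_{k+2}=\omega_0\omega_1\tau_k$ for $k\ge3$. ∎

**Corollary 2.1** *Let $\rho>0$ be given as well. Then $f$, $U$ and a number $\delta'>0$ can be chosen so that the cutting-plane implementation never stops when $x_0\in U$ and $1-\sigma_k\le\delta'4^{-k}$ for all $k$.*

Proof: Replacing $f(x)$ by $L^2f(x/L)$ and $M$ by $L^2M$ multiplies all iterates and values of $G$ by $L$. Choose $L$ with $L^2\mu/8>\rho$, apply Theorem 2.1 with $M/L^2$, and rescale. Since $f(x_k)\le M$, (2.2) and (2.3) give

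$$\|p_k-p(x_k)\|^2\le2(1-\sigma_k)(M-\min f)/(\sigma\mu).$$

So (2.18) holds for small $\delta'$ as long as the algorithm runs. Let $\hat f$ be any convex minorant of $f$ and $\hat p$ its proximal point at $x_k$. Then $\hat f(\hat p)\le F(x_k)$, and hence

$$f(x_k)-\hat f(\hat p)\ge f(x_k)-F(x_k)\ge\|G(x_k)\|^2/(2\mu)>\rho.$$

The stopping test is never met. ∎

Thus the boundedness assumption cannot be deleted from [3, Theorem 2.1]. It can be weakened, and it becomes unnecessary for termination if the line search is strengthened. The strengthened test asks for a decrease that does not depend on the stepsize, as is done for the forward-backward envelope in [15].

**Proposition 2.4** *Let $f$ be convex with bounded level sets. Consider an infinite run with arbitrary symmetric positive definite matrices $B_k$, in which $v_k\neq0$ and (2.4) holds with $\sigma_k>\sigma$. Suppose that either*

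*(a) $\sum_k(1+\|B_k^{-1}\|)^{-1}=\infty$, or*

*(b) the factor $\tau$ is deleted from the right-hand side of (2.1).*

*Then $\liminf_k\|v_k\|=0$. In particular, the cutting-plane implementation has no infinite run satisfying (a) or (b).*

Proof: By (2.4) and continuity, the line search is finite also in case (b). All $x_k$ and $p_k$ lie in $\{f\le M\}$. Let $L$ be a Lipschitz constant of $f$ on the unit neighborhood of this set.

Suppose that $\|v_k\|\ge\delta>0$ for all large $k$. Then the residual test succeeds only finitely often. In case (b), every later iteration lowers $f$ by a fixed amount, which is impossible.

In case (a), summing (2.1) gives $\sum_k\tau_k<\infty$. By (2.4), however, every $\tau\le1/2$ with $\tau\|d_k\|\le\min\{1,\sigma\delta^2/(2\mu L)\}$ satisfies (2.1). Since $\{v_k\}$ is bounded, $\tau_k$ is at least a constant multiple of $(1+\|B_k^{-1}\|)^{-1}$. This contradicts (a).

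In an infinite cutting-plane run, (2.2) gives $\sigma\rho\le f(x_k)-f(p_k)\le L\|v_k\|/\mu$. This proves the last assertion. ∎

For $n=1$, exact proximal points and strongly convex $f$, the secant slopes $B_k$ are bounded away from zero, so (a) holds. Hence the dimension in Theorem 2.1 is the least possible.

## 3 Linear convergence without the residual test

In this section proximal points are exact, $\mu=1$ and $B_0=I$. By scaling, the results apply to any $\mu$ with $B_0=\mu I$. Superscripts in parentheses denote coordinates. For $0<\lambda_2<\lambda_1<1$, consider the strongly convex function

$$f(x)=\frac12\sum_{i=1}^2\Big(\frac1{\lambda_i}-1\Big)(x^{(i)})^2+\frac12(x^{(3)})^2+|x^{(3)}| \tag{3.1}$$

on $\Re^3$. Its minimizer is $0$. For $|x^{(3)}|\le1$ we have

$$p(x)=Px,\qquad G(x)=Ax,\qquad P=\operatorname{diag}(\lambda_1,\lambda_2,0),\qquad A=I-P.$$

Put $y_k=A^{1/2}x_k$ and $E_k=A^{1/2}H_kA^{1/2}-I$. Let $u_k$ be the unit vector along $y_{k+1}-y_k$, and let $\Pi_k=I-u_ku_k^T$.

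**Lemma 3.1** *Let $\|x_0\|\le1$ and let the stepsizes $\tau_k\in[0,1]$ be arbitrary. As long as $x_k\ne0$,*

$$y_{k+1}=(1-\tau_k)Py_k-\tau_kE_ky_k,\qquad E_{k+1}=\Pi_kE_k\Pi_k,\qquad E_0=-P. \tag{3.2}$$

*Moreover $\|E_k\|\le\lambda_1$ and $\|y_{k+1}\|\le\lambda_1\|y_k\|$. In an infinite run, $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, $E_ku_k\to0$, and the Dennis-Moré condition [6] holds:*

$$\|(B_k-A)s_k\|/\|s_k\|\to0. \tag{3.3}$$

Proof: As long as $G(x_k)=Ax_k$, step 5 and (1.2) give (3.2). The two bounds follow by induction, and they keep $|x_k^{(3)}|\le\|y_k\|\le1$. Since $\lambda_1<1$, the matrices $I+E_k$ and their inverses are bounded. The inequality $\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_ku_k\|^2$ gives $E_ku_k\to0$. Now (3.3) follows from $A^{-1/2}B_kA^{-1/2}-I=-(I+E_k)^{-1}E_k$. ∎

Let $\zeta_k=(E_ky_k)^{(3)}$. Then

$$x_{k+1}^{(3)}=y_{k+1}^{(3)}=-\tau_k\zeta_k. \tag{3.4}$$

Here $\zeta_0=0$, and $y_1=Py_0$ whatever the value of $\tau_0$. With $\varrho=u_0^TPu_0$, (3.2) gives

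$$E_1e_3=u_0^{(3)}(P-\varrho I)u_0,\qquad \zeta_1=u_0^{(3)}\sum_{i=1}^2\lambda_i(\lambda_i-\varrho)u_0^{(i)}y_0^{(i)}. \tag{3.5}$$

Let $\Omega$ be the set of unit vectors $x_0$ that have three nonzero coordinates and give $\zeta_1\ne0$. The number $\zeta_1$ is a homogeneous rational function of $x_0$. It is nonzero at points near the third axis with nonzero coordinates, because there $\varrho<\lambda_2$ and $u_0^{(i)}y_0^{(i)}<0$. Thus $\Omega$ is open and has full measure in the unit sphere.

**Lemma 3.2** *Let $S\subset\Omega$ be compact and let $0<\lambda<\lambda_2$. There are $\bar\tau>0$, $C$ and $K$ such that the following holds. If $0<\|x_0\|\le1$, $x_0/\|x_0\|\in S$ and $0\le\tau_k\le\bar\tau$ for $k\ge1$, then for $k\geq 1$*

$$\big|y_{k+1}^{(i)}/y_k^{(i)}-\lambda_i\big|\le C\tau_k,\qquad i=1,2, \tag{3.6}$$

$$|y_{k+1}^{(2)}|\ge\lambda|y_k^{(2)}|,\qquad C^{-1}|y_k^{(2)}|\le|\zeta_k|\le C|y_k^{(2)}|. \tag{3.7}$$

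*Furthermore $|\zeta_{k+1}|\ge\lambda|\zeta_k|$ for $k\ge K$, and $y_k/y_k^{(1)}\to e_1$.*

Proof: By homogeneity we may take $x_0\in S$. All constants below are uniform in $x_0$, $k$ and the stepsizes. Put $\chi=(\lambda_2-\lambda_1)/(\lambda_2(1-\lambda_1))$, which is nonzero. Choose $C_0\ge|\chi|+1$ so that

$$\|E_ky_k\|\le C_0|y_k^{(2)}|,\qquad 0<|y_k^{(2)}|\le C_0|y_k^{(1)}| \tag{3.8}$$

holds for $k=1$.

Suppose that (3.8) holds up to index $k$. Then (3.2) gives (3.6) up to index $k$, with a constant depending only on $C_0$. Together with $y_1^{(3)}=0$, it also shows that $y_k^{(3)}$ and $y_{k+1}^{(3)}$ are $O(\bar\tau|y_k^{(2)}|)$. Since $E_{k+1}u_k=0$, we have $E_{k+1}y_{k+1}=E_{k+1}y_k$. With $\theta=y_{k+1}^{(1)}/y_k^{(1)}$ it follows that

$$E_{k+1}y_{k+1}=E_{k+1}\frac{y_{k+1}-\theta y_k}{1-\theta}=y_{k+1}^{(2)}E_{k+1}\big(\chi e_2+O(\bar\tau)\big). \tag{3.9}$$

For small $\bar\tau$, (3.6) and (3.9) give (3.8) at index $k+1$. Hence (3.6), (3.8) and (3.9) hold for all $k\ge1$, and so does the first inequality of (3.7).

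Fix $q\in(\lambda_2/\lambda_1,1)$. For small $\bar\tau$ we now have $y_k/y_k^{(1)}=e_1+O(q^k)$ and $u_k=\pm e_1+O(q^k)$, with a sign independent of $k$. Consequently,

$$\|E_{k+1}-E_k\|\le2\|E_ku_k\|=2\|E_k(u_k-u_{k-1})\|=O(q^k). \tag{3.10}$$

We claim that the entry $(E_k)_{32}$ is bounded away from zero for $k\ge2$. Consider first the run with $\tau_k=0$ for all $k\ge1$. For these $k$, the vector $u_k$ is a positive multiple of $Pu_{k-1}$ and lies in the plane of $e_1,e_2$. Let $b_k$ be the projection of $E_ke_3$ on this plane, so that $b_{k+1}=\Pi_kb_k$.

Since $\varrho>0$, $\lambda_1\ne\lambda_2$ and $u_0$ has no zero coordinate, (3.5) shows that $b_1$ is not parallel to $Pu_0$. Thus $b_2\ne0$. For $k\ge2$, $b_k$ is orthogonal to $u_{k-1}$, and therefore

$$\|b_{k+1}\|=(u_k^Tu_{k-1})\|b_k\|,\qquad |(E_k)_{32}|=|u_{k-1}^{(1)}|\,\|b_k\|.$$

The factors $u_k^Tu_{k-1}$ are positive and equal to $1-O(q^{2k})$. With the compactness of $S$, this proves the claim for zero stepsizes. For each fixed $k$, $E_k$ depends continuously on $x_0$ and the stepsizes, and (3.10) controls the tail uniformly. So the claim holds for all sufficiently small $\bar\tau$.

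By (3.9), $\zeta_k=y_k^{(2)}\big(\chi(E_k)_{32}+O(\bar\tau)\big)$ for $k\ge2$. This and the definition of $\Omega$ complete the proof of (3.7). With (3.10) it also gives

$$\zeta_{k+1}/\zeta_k=\lambda_2+O(\bar\tau)+O(q^k),$$

which yields the remaining assertion. ∎

The next theorem uses the acceptance rule only through the inequality

$$f(x_{k+1})\le\max\{f(x_j):\max\{1,k-N+1\}\le j\le k\},\qquad k\ge1. \tag{3.11}$$

Algorithm 2.1 without the residual test satisfies (3.11) with $N=1$. This remains true with the line search of Proposition 2.4(b). Larger $N$ covers nonmonotone searches of the type introduced in [8], provided that their memory starts at $x_1$.

**Theorem 3.1** *Let $N\ge1$ and let $f$ be given by (3.1), with*

$$\max\{\lambda_1^2,\gamma^{1/N}\}<\lambda_2<\lambda_1<1.$$

*For every compact $S\subset\Omega$ there are $C,\delta>0$ with the following property. Suppose that $0<\|x_0\|\le\delta$, $x_0/\|x_0\|\in S$, and the stepsizes $\tau_k\in\{1,\gamma,\gamma^2,\dots\}$ satisfy (3.11). Then*

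$$\tau_k\le C\|x_0\|\quad\text{for all }k\ge1,\qquad \liminf_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}\ge\lambda_1-C\|x_0\|>0.$$

*Thus $\{x_k\}$ converges only linearly, although $G$ is linear near the solution, $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and (3.3) holds.*

Proof: Choose $\lambda$ with $\max\{\lambda_1^2,\gamma^{1/N}\}<\lambda<\lambda_2$, and take $\bar\tau$ and $K$ from Lemma 3.2. Suppose that $\tau_1,\dots,\tau_{k-1}\le\bar\tau$. The quantities $y_j,\zeta_j$ with $j\le k$ do not depend on later stepsizes, so the lemma applies to them. In particular, $|\zeta_k|$ is at least a constant multiple of $\lambda^k\|x_0\|$.

By (3.4) and Lemma 3.1,

$$f(x_{k+1})\ge\tau_k|\zeta_k|,\qquad f(x_j)\le\tau_{j-1}|\zeta_{j-1}|+O(\lambda_1^{2j}\|x_0\|^2).$$

Insert these bounds in (3.11). As $\lambda_1^2<\lambda$ and $\zeta_0=0$, we obtain

$$\tau_k\le\max_{\max\{1,k-N\}\le j<k}\tau_j\frac{|\zeta_j|}{|\zeta_k|}+C_1\|x_0\|, \tag{3.12}$$

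where an empty maximum is zero. The ratios in (3.12) are bounded by (3.7). For small $\|x_0\|$, finitely many applications of (3.12) therefore give $\tau_k\le C_2\|x_0\|\le\bar\tau$ for $1\le k<K+N$.

Increase $C_2$ so that $C_2(\gamma^{-1}-\lambda^{-N})>C_1$. Let $\hat\tau$ be the least power of $\gamma$ that is at least $C_2\|x_0\|$. For small $\|x_0\|$ we have $\hat\tau\le C_2\|x_0\|/\gamma\le\bar\tau$. If $k\ge K+N$ and $\tau_1,\dots,\tau_{k-1}\le\hat\tau$, then (3.12) gives

$$\tau_k\le\lambda^{-N}\hat\tau+C_1\|x_0\|<\hat\tau/\gamma.$$

Both $\tau_k$ and $\hat\tau$ are powers of $\gamma$, so $\tau_k\le\hat\tau$. By induction this holds for every $k\ge1$. The bound on the rate follows from (3.6) and $y_k/y_k^{(1)}\to e_1$. The other assertions are contained in Lemma 3.1. ∎

For instance, with $N=1$ and $\gamma=1/2$, the values $\lambda_1=3/4$ and $\lambda_2=2/3$ give

$$f(x)=\tfrac16(x^{(1)})^2+\tfrac14(x^{(2)})^2+\tfrac12(x^{(3)})^2+|x^{(3)}|.$$

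The residual test restores fast convergence on the same functions.

**Corollary 3.1** *Let $f$ be given by (3.1) and let $0<\|x_0\|\le1$. Then Algorithm 2.1, including step 3, either reaches $0$ or converges to it Q-superlinearly.*

Proof: Consider an infinite run. At a unit step, (3.2) and Lemma 3.1 give

$$y_{k+1}=(I+E_k)^{-1}E_k(y_{k+1}-y_k)=o(\|y_k\|).$$

We have $v_k\to0$ and $f(p_k+d_k)\to0<M$, so the residual test succeeds infinitely often. A success at a sufficiently large index gives $\|v_{k+1}\|\le c\|v_k\|=c\eta_{k+1}$, and is therefore followed by another success. Hence all late steps are unit steps. ∎

## 4 Concluding remarks

Moving the line search from $F$ to $f$, as in [3], saves proximal subproblems, but it preserves neither of the two classical guarantees [2, 14] for the BFGS method. The reason is the same in both examples: the update sees $f$ near the proximal points, while the line search compares its values at the iterates. In Section 2 this lets the inverse matrices grow geometrically while every step passes the descent test. In Section 3 it keeps the steps short although the matrices satisfy the Dennis-Moré condition.

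Neither example contradicts the theorems of [3]. The first shows that their boundedness assumption does not follow from smoothness, strong convexity and accurate proximal points. The second shows that their residual test cannot be replaced by backtracking under (3.11).

The function of Theorem 2.1 depends on the parameters, including the finite bound $M$. We have proved that its cycle is stable under changes of the starting point and under the errors (2.18), but not under changes of $f$. Theorem 3.1 holds for an open set of $(\lambda_1,\lambda_2,\gamma)$, but it requires exact proximal points and $B_0=\mu I$.
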